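\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\tilde{\mathbf{x}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\net}{\mathcal{N}_{\btheta}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\on}{\shortparallel}
\newcommand{\inner}[1]{\langle #1\rangle}
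\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of Adversarial Vulnerability\\ under an Ambient-Intrinsic Dimension Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haldar, Xing and Song (2024) bounded the $\ell_2$ and $\ell_\infty$ strength of on-manifold and off-manifold attacks on two-layer ReLU networks trained on low-dimensional clusters. Their proof relies on upper and lower estimates for the Lagrange multipliers of every cluster, imported from earlier work. We give a short, self-contained proof that needs neither estimate. One deterministic lemma shows that every vector separating the training set with a sufficient margin is a universal attack. Both attacks then follow by computing a margin. We obtain the full theorem with explicit constants, weaker assumptions and smaller failure probabilities. With $k$ clusters, both $\ell_\infty$ bounds improve by a factor $\sqrt{k}$.
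\end{abstract}

\section{Introduction}
An accurate neural network can often be fooled by a very small change to its input \citep{szegedy}. When the data have intrinsic dimension $d$ and are observed in dimension $D$, such a change may run along the data (an \emph{on-manifold} attack) or use the remaining $g=D-d$ directions (an \emph{off-manifold} attack). \citet{haldar} quantified both kinds of attack in a model with $k$ clusters. This paper gives a new proof of their main result, Theorem~4.2 in their numbering and in ours.

\begin{theorem}[Informal version of Theorem \ref{thm:attack}]
With high probability, one on-manifold vector and one off-manifold vector each reverse, up to a choice of sign, the prediction of every converged network on every example of the model. If the intrinsic data and the expected squared norm of the cluster shifts stay fixed, the $\ell_\infty$ norm of the off-manifold vector tends to $0$ as $g\to\infty$.
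\end{theorem}

The existing proof first describes the network at a clean test point. It bounds the multipliers of each cluster from both sides, then the output, then the input of each neuron. After that it moves the point in two stages. It uses sixteen lemmas, four of which are taken without proof from \citet{frei}.

We never evaluate the network at the clean point. We compare the \emph{perturbed} point, neuron by neuron, with a point where the output is already known: a support vector of the same cluster, or the origin of the bias-augmented space if the cluster has none. For each neuron, the error of this comparison and the gain from the perturbation are multiples of the same nonnegative number, its \emph{mass}. The gain therefore absorbs the error however large the mass is. All that remains is a lower bound on the total mass of the neurons of one sign, which comes from adding up margin constraints. This argument is Lemma~\ref{lem:key}, and it is the only place where the proof of the main theorem looks at the network.

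\section{Related Works}
\paragraph{Non-robustness from the KKT conditions}
\citet{vardi} proved that KKT points of the maximum margin problem are non-robust on nearly orthogonal data. \citet{frei} treated clusters and test points, and \citet{haldar} adapted that proof to the dimension gap. We take from these papers the expansion of the weights in the data, the attack directions, and the observation that each neuron is monotone along those directions. Comparing a test point with a training point of its own cluster is also an idea of \citet{frei}. Our contribution is to let the perturbation pay for that comparison, with the origin as a fallback, and to replace the estimates for individual clusters by one summed inequality. We know of no earlier proof of the theorem that avoids those estimates.

\paragraph{Non-robustness from the training dynamics}
\citet{li} follow gradient descent from a small initialization, with orthogonal cluster means and a fixed second layer. In that setting they confirm the conjecture of \citet{min} that neurons learn averages of the means. Their result does not cover arbitrary KKT points.

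\paragraph{Other sources of off-manifold attacks}
For data in a linear subspace, \citet{melamed} and \citet{rabinovich} build attacks from the part of the random initialization that training leaves unchanged. The theorem considered here concerns the limit of training and does not depend on the initialization.

\section{Problem Setup}
The model is that of \citet{haldar}. We write $[n]=\{1,\dots,n\}$ and use $\norm{\cdot}$ for the Euclidean norm.

\subsection{Data}
Fix means $\bmu^{(1)},\dots,\bmu^{(k)}\in\R^d$, labels $y^{(q)}\in\{\pm1\}$, and a $D\times d$ matrix $\bM$ with orthonormal columns. The on-manifold and off-manifold projections are $\bP_o=\bM\bM^\top$ and $\bP=\bI_D-\bP_o$, of ranks $d$ and $g=D-d$. Both sets $Q_\pm=\{q:y^{(q)}=\pm1\}$ are nonempty, and $c=\min\{|Q_+|,|Q_-|\}/k$.

The clusters receive independent shifts $\bzeta^{(q)}\sim N(0,\tau^2\bI_D)$. The training indices $[n]$ are partitioned into nonempty sets $I^{(1)},\dots,I^{(k)}$,\footnote{\citet{haldar} use nonemptiness implicitly: their Lemma C.2.3 is a positive lower bound on a sum over $I^{(q)}$.} and
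\[
\bx_i=\bM(\bmu^{(q)}+\bxi_i)+\bzeta^{(q)}+\bomega_i,\qquad y_i=y^{(q)}\qquad(i\in I^{(q)}).
\]
The noise terms $\bxi_i,\bomega_i$ are arbitrary, subject to (A3) below. All probabilities refer to the shifts.

\subsection{Neural Network}
The classifier is $\net(\bx)=\sum_{j=1}^w v_j\phi(\bw_j^\top\bx+b_j)$, where $\phi(t)=\max\{t,0\}$. The width $w$ is arbitrary, and $\btheta$ collects all $\bw_j,b_j,v_j$.

\subsection{Expression for Network Parameters}
\begin{theorem}[\citealp{lyu,ji}]
Run gradient flow on $\frac1n\sum_i\ell(y_i\net(\bx_i))$, where $\ell$ is the exponential or logistic loss. If this quantity falls below $1/n$ at some time, the parameters converge in direction to a KKT point of
\[
\min_{\btheta}\tfrac12\norm{\btheta}^2\quad\text{subject to}\quad y_i\net(\bx_i)\ge1\ \text{ for all } i\in[n].
\]
\end{theorem}
As in \citet{haldar}, a converged network means such a KKT point. We use only the following parts of the KKT conditions. There are multipliers $\lambda_i\ge0$ and subgradients $\phi'_{i,j}\in[0,1]$ such that
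\begin{gather}
(\bw_j,b_j)=v_j\sum_{i}\lambda_i\phi'_{i,j}\,y_i\,(\bx_i,1),\tag{K1}\label{k1}\\
y_i\net(\bx_i)\ge1,\ \text{ with equality if }\lambda_i>0,\tag{K2}\label{k2}\\
\bw_j^\top\bx_i+b_j\ge0\ \text{ if }\phi'_{i,j}>0.\tag{K3}\label{k3}
\end{gather}
A training point with $\lambda_i>0$ is a \emph{support vector}.

\subsection{Assumptions}
Let $p=\max_{q\ne r}|\inner{\bmu^{(q)},\bmu^{(r)}}|$. The constants in Definition B.2 of \citet{haldar} are
\[
\bar\zeta=1+\tau\sqrt{13D/8},\qquad \Delta'=2(1+\sqrt2)\sqrt d\,(\ln d+\bar\zeta)+\bar\zeta^2 .
\]
\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $\norm{\bmu^{(q)}}=\sqrt d$ for every $q$.
\item $k(p+\Delta'+1)\le(d-\Delta'+1)/10$.
\item $\norm{\bxi_i}\le\sqrt2\ln d$ and $\norm{\bomega_i}\le1$ for every $i$.
\end{enumerate}
\end{assumption}
These are the first three assumptions of \citet{haldar}. Their fourth, (A4), requires the positivity of
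\[
c_3=\frac{g\tau^2}{20k}-\frac{10k+1}{10k}\sqrt{\frac{13g\tau^2}{8}}
\quad\text{and}\quad
c_5=\frac{d\tau^2}{20k}-\frac{10k+1}{10k}\sqrt{\frac{13d\tau^2}{8}}\sqrt{2\ln d+1}.
\]
It implies $g\tau^2>400k^2$ and $d\tau^2>400k^2$. We need only $g\tau^2\ge100k$, and only for the off-manifold attack.

\section{Main Results}
Test points have the same form as training points.
\begin{definition}[Nice example; \citealp{haldar}]
A nice example of cluster $r$ is a point $\bx=\bM(\bmu^{(r)}+\bxi)+\bzeta^{(r)}+\bomega$ with $\norm{\bxi}\le\sqrt2\ln d$ and $\norm{\bomega}\le1$.
\end{definition}

We first record that nice examples are classified correctly. This recovers the companion Theorem~4.1 of \citet{haldar}. We include a short proof for completeness; the main theorem does not use it.

\begin{theorem}\label{thm:gen}
Under Assumption \ref{ass}, with probability at least $1-e^{-D/3}$, every KKT point $\btheta$ and every nice example $\bx$ of any cluster $r$ satisfy $y^{(r)}\net(\bx)\ge7/9$.
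\end{theorem}

The two attack directions are
\[
\bu_\on=\sum_{q\in[k]}y^{(q)}\big(\bM\bmu^{(q)}+\bP_o\bzeta^{(q)}\big),\qquad
\bu_\perp=\sum_{q\in[k]}y^{(q)}\bP\bzeta^{(q)} .
\]
Call $\bz$ a \emph{universal attack} if, for every KKT point $\btheta$ and every nice example $\bx$ of any cluster $r$,
\[
\net(\bx-\bz)\le-1\ \text{ when } r\in Q_+,\qquad \net(\bx+\bz)\ge1\ \text{ when } r\in Q_- .
\]

\begin{theorem}\label{thm:attack}
Let Assumption \ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-e^{-D/3}$, a positive multiple $\bz_\on$ of $\bu_\on$ is a universal attack, and
\[
\norm{\bz_\on}_\infty\le\norm{\bz_\on}\le\frac4c\sqrt{\frac dk}.
\]
\item Suppose also that $g\tau^2\ge100k$, and put $\delta=ke^{-g/(16k)}+e^{-g/16}+e^{-D/3}+(2g)^{-4}$. With probability at least $1-\delta$, a positive multiple $\bz_\perp$ of $\bu_\perp$ is a universal attack, and
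\[
\norm{\bz_\perp}=\frac{10\,d}{c\sqrt{kg\tau^2}},\qquad
\norm{\bz_\perp}_\infty\le\frac{45\,d\sqrt{\ln(2g)}}{c\sqrt k\,g\tau}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Rate comparison with \citet{haldar}}
Under (A1)--(A4), their theorem asserts the same output inequalities along the same directions, with
\begin{align*}
\norm{\bz_\perp}&=\co\Big(\frac{d}{c\sqrt{kg\tau^2}}\Big),&
\norm{\bz_\perp}_\infty&=\co\Big(\frac{d\sqrt{2\ln(2g)}}{cg\tau}\Big),\\
\norm{\bz_\on}&=\co\Big(\sqrt{\frac{d}{c^2k(2+\tau^2)}}\Big),&
\norm{\bz_\on}_\infty&=\co\Big(\frac{\sqrt d+\tau\sqrt{2\ln(2d)}}{c(2+\tau^2)}\Big).
\end{align*}
Condition (A2) forces $\tau\le1$ (Lemma \ref{lem:prop}). Thus Theorem \ref{thm:attack} gives all four rates and gains $\sqrt k$ in both $\ell_\infty$ bounds. Their off-manifold failure probability is
\[
\delta_1=4k(k-1)e^{-c_3/(2\sqrt g\,\tau^2)}+2ke^{-g/16}+2ke^{-D/16}+k(2g)^{-4}.
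\]
Since $k\ge2$ and $c_3/(2\sqrt g\,\tau^2)\le\sqrt g/(40k)\le g/(16k)$, we have $\delta\le\delta_1$ term by term. Their on-manifold failure probability $\delta_2$ is a sum of positive terms, one of which is $2ke^{-D/16}\ge e^{-D/3}$. Hence Theorem \ref{thm:attack} implies their Theorem~4.2 in full.

\section{Discussion and Conclusion}
The two attacks succeed for the same reason: each direction separates the training set linearly. The dimension gap matters because the shifts supply a separating direction that is orthogonal to the manifold and has small coordinates.

\paragraph{A growing gap at fixed intrinsic dimension}
Condition (A2) gives $D\tau^2\le d$, so together with $c_5>0$ it forces $D<d^2/(400k^2)$. Since we do not assume $c_5>0$, we can let $g\to\infty$ with $d$ fixed. For example, take orthogonal means, $\tau^2=200k/D$ and $D\ge2d$. Then $g\tau^2\ge100k$, and $\Delta'$ does not depend on $D$, so (A2) holds for all such $D$ once $d$ is large in terms of $k$. As $g\to\infty$, Theorem \ref{thm:attack} gives $\norm{\bz_\perp}_\infty=\co(\sqrt{\ln g/g})$ with probability tending to $1$.

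\begin{thebibliography}{99}
\bibitem[Frei et~al.(2023)]{frei} S.~Frei, G.~Vardi, P.~L. Bartlett and N.~Srebro. The double-edged sword of implicit bias: Generalization vs.\ robustness in ReLU networks. \emph{NeurIPS}, 2023. arXiv:2303.01456.
\bibitem[Haldar et~al.(2024)]{haldar} R.~Haldar, Y.~Xing and Q.~Song. Effect of ambient-intrinsic dimension gap on adversarial vulnerability. \emph{AISTATS}, PMLR 238:1090--1098, 2024. arXiv:2403.03967.
\bibitem[Ji and Telgarsky(2020)]{ji} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem[Laurent and Massart(2000)]{laurent} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28(5):1302--1338, 2000.
\bibitem[Li et~al.(2025)]{li} B.~Li, Z.~Pan, K.~Lyu and J.~Li. Feature averaging: An implicit bias of gradient descent leading to non-robustness in neural networks. \emph{ICLR}, 2025. arXiv:2410.10322.
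\bibitem[Lyu and Li(2020)]{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[Melamed et~al.(2023)]{melamed} O.~Melamed, G.~Yehudai and G.~Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. \emph{NeurIPS}, 2023. arXiv:2303.00783.
\bibitem[Min and Vidal(2024)]{min} H.~Min and R.~Vidal. Can implicit bias imply adversarial robustness? \emph{ICML}, 2024. arXiv:2405.15942.
\bibitem[Rabinovich and Weiss(2026)]{rabinovich} E.~Rabinovich and Y.~Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210, 2026.
\bibitem[Szegedy et~al.(2014)]{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow and R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem[Vardi et~al.(2022)]{vardi} G.~Vardi, G.~Yehudai and O.~Shamir. Gradient methods provably converge to non-robust networks. \emph{NeurIPS}, 2022. arXiv:2202.04347.
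\end{thebibliography}

\appendix

\section{Proof Sketch}
\begin{enumerate}
\item With high probability each cluster lies in a small ball, and points from different balls are nearly orthogonal (Lemmas \ref{lem:prop} and \ref{lem:prob}).
\item For such data, every $\bz$ with $y_i\inner{\bx_i,\bz}\ge 5d/(2ck)$ for all $i$ is a universal attack (Lemma \ref{lem:key}).
\item The unit vectors along $\bu_\on$ and $\bu_\perp$ have margins of order at least $\sqrt{d/k}$ and $\tau\sqrt{g/k}$. Rescaling them gives Theorem \ref{thm:attack}.
\end{enumerate}
Besides \eqref{k1}--\eqref{k3}, we use only two standard tail bounds. A centered Gaussian $Z$ of variance at most $\sigma^2$ satisfies $\Pr(Z>t)\le e^{-t^2/(2\sigma^2)}$ for $t>0$. By Lemma~1 of \citet{laurent}, for $t>0$,
\begin{equation}\label{eq:chi}
\Pr\big(\chi^2_m\ge m+2\sqrt{mt}+2t\big)\le e^{-t},\qquad \Pr\big(\chi^2_m\le m-2\sqrt{mt}\big)\le e^{-t}.
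\end{equation}

\section{Definitions and Shorthands}
Put $\epsilon=p+\Delta'+1$ and $\rho=\sqrt2\ln d+1+2\tau\sqrt D$. Let $B_q\subset\R^D$ be the closed ball of radius $\rho$ around $\bM\bmu^{(q)}$. We append a coordinate for the bias and write $X=(\bx,1)$, $X_i=(\bx_i,1)$ and $W_j=(\bw_j,b_j)$.

Given a KKT point, set $a_{ij}=\lambda_i\phi'_{i,j}v_j^2\ge0$, and call $a_j=\sum_ia_{ij}$ the \emph{mass} of neuron $j$. For any $Y\in\R^{D+1}$, \eqref{k1} gives
\begin{equation}\label{eq:h}
h_j(Y):=v_j\inner{W_j,Y}=\sum_i a_{ij}\,y_i\inner{X_i,Y}.
\end{equation}
The output of neuron $j$ is
\[
f_j(Y):=v_j\phi(\inner{W_j,Y})=
\begin{cases}\max\{h_j(Y),0\},& j\in J_+:=\{j:v_j\ge0\},\\
\min\{h_j(Y),0\},& j\in J_-:=\{j:v_j<0\}.\end{cases}
\]
With $F=\sum_jf_j$, we have $F(X)=\net(\bx)$ and $F(0)=0$.

\section{Proofs}
Assumption \ref{ass} is in force throughout.

\begin{lemma}[Properties]\label{lem:prop}
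We have $k\epsilon\le d/10$ and $\tau\le1$. If $\bx\in B_q$ and $\bx'\in B_r$, then
\begin{equation}\label{eq:gram}
\text{both }\inner{\bx,\bx'}\text{ and }\inner{\bx,\bx'}+1\text{ lie within }\epsilon\text{ of }d\cdot\mathbf 1\{q=r\}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from (A2) and $\Delta'\ge1$. Since $\rho\le1.6(\ln d+\bar\zeta)$, we have $3\sqrt d\,\rho\le\Delta'\le d$. Thus $2\tau\sqrt D\le\rho\le\sqrt d$, so $\tau\le1$. By Cauchy--Schwarz, $\inner{\bx,\bx'}$ differs from $\inner{\bmu^{(q)},\bmu^{(r)}}$ by at most $2\sqrt d\,\rho+\rho^2\le3\sqrt d\,\rho\le\Delta'$. This gives \eqref{eq:gram}.
\end{proof}

\subsection{High probability statements}
Write $\bs_q=y^{(q)}\bP\bzeta^{(q)}$, so that $\bu_\perp=\sum_q\bs_q$. When $g\tau^2>0$, let $\be=\bu_\perp/\norm{\bu_\perp}$.

\begin{lemma}\label{lem:prob}
Each event below fails with probability at most the number on its right. For the last three, assume $g\tau^2>0$.
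\[
\begin{array}{lll}
\mathrm{(E1)}&\norm{\bzeta^{(q)}}\le2\tau\sqrt D\ \text{ for all }q,&e^{-D/3};\\[3pt]
\mathrm{(E2)}&\norm{\bu_\perp}\ge\tau\sqrt{kg/2},&e^{-g/16};\\[3pt]
\mathrm{(E3)}&\inner{\bs_q-\bu_\perp/k,\be}\ge-\tau\sqrt{g/(8k)}\ \text{ for all }q,\qquad&ke^{-g/(16k)};\\[3pt]
\mathrm{(E4)}&\norm{\bu_\perp}_\infty\le\tau\sqrt{10k\ln(2g)},&(2g)^{-4}.
\end{array}
\]
\end{lemma}
\begin{proof}
(E1). Use \eqref{eq:chi} with $t=D/2$, a union bound, and $k\le d/10\le e^{D/10}$.

(E2). The $\bs_q$ are independent $N(0,\tau^2\bP)$ vectors, so $\norm{\bu_\perp}^2/(k\tau^2)\sim\chi^2_g$. Use \eqref{eq:chi} with $t=g/16$.

(E3). The jointly Gaussian vectors $\bs_q-\bu_\perp/k$ and $\bu_\perp$ are uncorrelated, hence independent. Given $\bu_\perp$, the inner product is therefore a centered Gaussian of variance $(1-1/k)\tau^2$. Use the Gaussian tail bound and a union bound.

(E4). Coordinate $l$ of $\bu_\perp$ has variance $k\tau^2P_{ll}$, where $0\le P_{ll}\le1$ and $\sum_lP_{ll}=g$. Put $t=5\ln(2g)\ge1$. For $0<s\le1$ we have $e^{t(1/s-1)}\ge e^{1/s-1}\ge1/s$, that is, $e^{-t/s}\le se^{-t}$. So the failure probability is at most $\sum_{l:P_{ll}>0}2e^{-t/P_{ll}}\le2ge^{-t}=(2g)^{-4}$.\footnote{For their corresponding bound, \citet[Lemma C.1.2]{haldar} state that $\bP$ has $d$ zero diagonal entries. This fails for general $\bM$, for instance $\bM=(1,1)^\top/\sqrt2$. Using the trace repairs the step.}
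\end{proof}

On (E1), the ball $B_q$ contains every nice example of cluster $q$, including its training points. It also contains $\bM\bmu^{(q)}+\bP_o\bzeta^{(q)}$. Hence \eqref{eq:gram} applies to all of these points.

\subsection{Generalization}
This subsection is not needed for Theorem \ref{thm:attack}.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Assume (E1). Put $A=\sum_ja_j$ and $\beta_{qj}=d\sum_{i\in I^{(q)}}a_{ij}-\epsilon a_j$. By \eqref{eq:h} and \eqref{eq:gram}, $y^{(q)}h_j(X)\ge\beta_{qj}$ for every $\bx\in B_q$.

We claim that also $y^{(q)}f_j(X)\ge\beta_{qj}$. If $y^{(q)}v_j\ge0$, this holds because $y^{(q)}f_j=\max\{y^{(q)}h_j,0\}$. Otherwise $y^{(q)}f_j=\min\{y^{(q)}h_j,0\}$, and it suffices to show $\beta_{qj}\le0$. That is clear unless $a_{sj}>0$ for some $s\in I^{(q)}$, and in that case $\beta_{qj}\le y^{(q)}h_j(X_s)\le0$ by \eqref{k3}.

Summing the claim over $j$ at a support vector of cluster $q$ gives $\sum_j\beta_{qj}\le1$. If the cluster has no support vector, this sum equals $-\epsilon A\le 1$. Summing over $q$ gives $(d-k\epsilon)A\le k$, so $\epsilon A\le1/9$. Finally, let $\bx\in B_r$ and $s\in I^{(r)}$. Then \eqref{eq:h} and \eqref{eq:gram} give $|f_j(X)-f_j(X_s)|\le|h_j(X-X_s)|\le2\epsilon a_j$. By \eqref{k2}, $y^{(r)}F(X)\ge1-2\epsilon A\ge7/9$.
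\end{proof}

\subsection{Existence of adversarial perturbations}

\begin{lemma}[Separating vectors are attacks]\label{lem:key}
Assume (E1), and put $\gamma=2\epsilon+2d/(ck)$. If $y_i\inner{\bx_i,\bz}\ge\gamma+2\epsilon$ for all $i\in[n]$, then $\bz$ is a universal attack.
\end{lemma}

\begin{proof}
Fix a KKT point and $\bx\in B_r$. Negating $\bz$, all labels and all $v_j$ preserves the hypothesis and \eqref{k1}--\eqref{k3}, so we may assume $r\in Q_+$. Let $X'=(\bx-\bz,1)$. We must show $F(X')\le-1$.

\emph{Comparison.} For $T\subseteq[n]$, let $X_T=X_s$ for some $s\in T\cap I^{(r)}$, and let $X_T=0$ if there is no such $s$. Then $|\inner{X_i,X-X_T}|\le2\epsilon$ for all $i\in T$, by \eqref{eq:gram}. Indeed, in the first case $X$ and $X_T$ come from the same ball, and in the second case $i$ belongs to a cluster other than $r$. Hence $y_i\inner{X_i,X'-X_T}\le-\gamma$ for $i\in T$, and \eqref{eq:h} yields
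\begin{equation}\label{eq:compare}
h_j(X')\le h_j(X_T)-\gamma a_j\qquad\text{whenever }T\supseteq T_j:=\{i:a_{ij}>0\}.
\end{equation}

\emph{The output drops.} The set $S=\{i:\lambda_i>0\}$ contains every $T_j$, and $F(X_S)\in\{0,1\}$ by \eqref{k2}. For $j\in J_+$, \eqref{eq:compare} with $T=S$ gives $f_j(X')\le f_j(X_S)$. For $j\in J_-$, we have $h_j(X_{T_j})\le0$ by \eqref{k3}. Using \eqref{eq:compare} with both $T=S$ and $T=T_j$ then gives
\[
f_j(X')\le h_j(X')\le\min\{h_j(X_S),0\}-\gamma a_j=f_j(X_S)-\gamma a_j .
\]
Summing over all neurons, we get $F(X')\le1-\gamma A_-$, where $A_-=\sum_{j\in J_-}a_j$.

\emph{The drop is at least $2$.} Choose augmented training points $Y_1,\dots,Y_m$, one from each of the $m=|Q_-|\ge ck$ negative clusters. By \eqref{k2}, $1\le-F(Y_l)\le\sum_{j\in J_-}|h_j(Y_l)|$. Average over $l$ and use \eqref{eq:h} and \eqref{eq:gram}. Each $X_i$ shares its cluster with at most one $Y_l$, so
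\[
1\le\sum_{j\in J_-}\sum_ia_{ij}\cdot\frac1m\sum_{l=1}^m|\inner{X_i,Y_l}|\le A_-\Big(\frac dm+\epsilon\Big)\le\frac{\gamma A_-}2 .
\]
Therefore $F(X')\le1-2=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attack}]
Since $k\epsilon\le d/10$ and $c\le1$, we have $\gamma+2\epsilon\le5d/(2ck)$. By Lemma \ref{lem:key}, on (E1) it suffices to check that
\begin{equation}\label{eq:margin}
y_i\inner{\bx_i,\bz}\ge\frac{5d}{2ck}\qquad\text{for all }i\in[n].
\end{equation}

\emph{On-manifold perturbation.} Assume (E1). For every $\bx\in B_r$, \eqref{eq:gram} gives
\[
|y^{(r)}\inner{\bx,\bu_\on}-d|\le k\epsilon\le d/10.
\]
Taking $\bx=\bx_i$ shows that $\bz_\on=\frac3{ck}\bu_\on$ satisfies \eqref{eq:margin}. Taking $\bx=\bM\bmu^{(r)}+\bP_o\bzeta^{(r)}$ and summing over $r$ gives $\norm{\bu_\on}^2\le1.1\,kd$. Hence $\norm{\bz_\on}\le\frac4c\sqrt{d/k}$.

\emph{Off-manifold perturbation.} Assume (E1)--(E4), which hold together with probability at least $1-\delta$. We have $\bP\be=\be$ and $\bM^\top\be=0$. So for $i\in I^{(q)}$, (E3), (A3) and (E2) give
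\[
y_i\inner{\bx_i,\be}=\inner{\bs_q,\be}+y_i\inner{\bomega_i,\be}
\ge\frac{\norm{\bu_\perp}}k-\tau\sqrt{\frac g{8k}}-1
\ge\tau\sqrt{\frac g{8k}}-1\ge\frac\tau4\sqrt{\frac gk},
\]
where the last step uses $\tau\sqrt{g/k}\ge10$. Thus $\bz_\perp=\frac{10d}{c\tau\sqrt{kg}}\,\be$ satisfies \eqref{eq:margin} and has the stated $\ell_2$ norm. By (E2) and (E4), $\norm{\be}_\infty\le\sqrt{20\ln(2g)/g}$. Since $10\sqrt{20}<45$, the $\ell_\infty$ bound follows.
\end{proof}

\end{document}
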